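# Learning-Rate Decay Accelerates Momentum-Free Muon in Sharp Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard bounds for Muon give constant, cosine, and polynomial learning rates the same order of convergence. We show that decay can itself cause acceleration. We study momentum-free Muon on $m\times n$ matrices, for losses that are the sum of a sharp quadratic in $n$ row directions, with curvatures of order $L$, and a smooth, possibly nonconvex "floor" in the other rows. The mini-batch noise is bounded, nondegenerate, and at least as large as the floor gradient. The initial sharp block is small relative to the first step but not too close to singular. In an explicit parameter range, we prove that decay drives Muon to alternate short steps with steps far beyond the stability limit of gradient descent. For a very flat floor and fixed noise covariance, the effective learning rate along the floor is $\sqrt{\eta_t^2-\eta_{t+1}^2}$ per pair of steps. Two rates follow. With cosine or polynomial decay, the $L$-dependent term in the bound on the floor gradient improves from $T^{-1/2}$ to $\tilde O(1/T)$. On a sufficiently well-conditioned $\mu$-Polyak–Łojasiewicz floor, geometric decay with exponentially growing batches minimizes the full loss in $\tilde O(\sqrt{L/\mu})$ steps. For one column and a linear floor, we also prove the square-root law with momentum.

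## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) moves a weight matrix along the orthogonal factor of a gradient estimate. Its step length does not shrink with the gradient, so it oscillates across directions of high curvature. Convergence therefore requires a decaying learning rate (Gonon et al., 2026).

The river-valley picture of Wen et al. (2024) gives a common account of decay. A large learning rate makes progress along the floor of a valley, and decay removes the oscillation between its walls. In that account, decay trades progress for accuracy. This paper exhibits a regime in which decay produces the progress.

### 1.2 Motivation

Nagashima and Iiduka (2026) analyze Muon under several learning-rate and batch-size schedules, with the aim of reaching an $O(1/T)$ rate. However, the constant $D_1$ in their Corollary 3.1 contains $1/\eta$, so the term $D_1/T$ does not vanish when $\eta=O(1/T)$. With $\eta$ optimized, their theorem gives order $\sqrt{L\Delta/T}$, where $\Delta$ is the initial gap. This order is the same for constant, cosine, and polynomial schedules. Smoothness alone permits no better dimension-free rate (Carmon et al., 2020).

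Two questions remain. Is there a structure under which these schedules give a $1/T$ dependence? If so, does the shape of the schedule matter? Table 1 summarizes our answers.

**Table 1.** Dependence on the sharp curvature $L$. Here $\ell$ is the floor curvature, $\nu$ is the mini-batch noise level, and PL stands for Polyak–Łojasiewicz. Constants and logarithms are omitted. (R1)–(R3) require zero momentum and the hypotheses of Corollaries 3.1–3.3.

| Result | Loss | Learning rate | Guarantee |
|---|---|---|---|
| (1) Nagashima and Iiduka | smooth | constant, cosine, polynomial | squared gradient $L\Delta/T+\nu^2$ |
| (2) Gradient descent | smooth, PL | constant | $L/\mu$ steps |
| **(R1)** | valley, nonconvex floor | cosine, polynomial | squared floor gradient $L\Delta/T^2+\nu\sqrt{\ell\Delta/T}$ |
| **(R2)** | valley, PL floor | geometric | $\sqrt{L/\mu}$ steps |
| **(R3)** | valley, linear floor | constant, cosine, polynomial | leading-order progress $\propto\sum_t\sqrt{\eta_t^2-\eta_{t+1}^2}$ |

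Three lines of earlier work are close to ours.

* Arora et al. (2022) identify the two-step oscillation of normalized gradient descent at a constant learning rate. We also expand around such an oscillation. The feedback that holds it in place resembles the self-stabilization of Damian et al. (2023).
* Ma et al. (2026) obtain condition-free rates for simplified Muon on problems whose dynamics essentially decouple along singular directions. Shen et al. (2026) study Muon from the river-valley perspective. In our setting, the sharp oscillation occupies all $n$ singular directions, so the floor has none of its own.
* Oymak (2021), Goujaud et al. (2022), and Kelner et al. (2022) exploit spectral gaps by prescribing cycles of long and short steps. Such purpose-built methods can depend more mildly on the gap than our bounds do. Our point is that Muon generates long steps by itself from a standard monotone schedule.

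### 1.3 Contribution

**An effective learning rate.** Under the assumptions of Section 2, and from an explicit set of initial points, Theorem 3.1 shows that momentum-free Muon becomes a preconditioned gradient method on the floor. Every second step is long. On a very flat floor with fixed noise covariance, the theorem identifies the preconditioner. It involves neither the sharp curvatures nor the initial sharp block.

**Accelerated rates.** Corollaries 3.1 and 3.2 give (R1) and (R2). The first measures the floor gradient. The second measures the full loss and has Nesterov's dependence on the condition number, up to logarithms, without momentum.

**A ranking of schedules.** On a linear floor, at the same peak learning rate and initial point, decay can outpace a constant learning rate by a factor of $T$ up to logarithms (Corollary 3.3). Square-root decay has the best limiting constant. Proposition 3.1 proves the corresponding law for every momentum parameter, with or without Nesterov, when $n=1$ and gradients are exact.

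## 2 Preliminaries

We write $\bullet$ and $\|\cdot\|$ for the Frobenius inner product and norm. The smallest singular value of $G$ is $s(G)$, and $|G|:=(G^\top G)^{1/2}$. We use the inequality of Araki and Yamagami (1981):
$$\big\||G|-|G'|\big\|\le\sqrt2\,\|G-G'\|.\tag{1}$$
Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and the parameter $K\ge1$ below. They may change from line to line.

### 2.1 Valley losses and assumptions

**Assumption 2.1.** Let $m>n$, and split $W\in\mathbb R^{m\times n}$ into a top block $Y\in\mathbb R^{n\times n}$ and a bottom block $X$.

(i) *[Valley]* The loss is
$$f(W)=\tfrac12\,Y\bullet AY+\varphi(X),\qquad (L/K)I\preceq A\preceq LI,$$
where $\nabla\varphi$ is $\ell$-Lipschitz.

(ii) *[Noise]* The stochastic gradient is unbiased and satisfies $\|\nabla f_\xi-\nabla f\|\le K\sigma$ for some $\sigma>0$. The bottom block $N^X$ of its error satisfies
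$$V(W):=\mathbb E[(N^X)^\top N^X]\succeq\sigma^2I_n.$$

Muon commutes with translations and with orthogonal changes of the rows. The splitting therefore need only exist in some coordinates, which the algorithm does not know.

For example, (i) holds for least squares with $n$ outputs when the top $n$ eigenvalues of the input second-moment matrix are comparable. Then $\ell$ is the next eigenvalue. A large gap at this position arises when the inputs form $n$ tight classes with linearly independent means.

When $\varphi$ is bounded below, set $f^\star:=\inf f=\inf\varphi$ and $\Delta:=f(W_0)-f^\star$.

### 2.2 Muon optimizer

Let $\nabla f_{B_t}$ be the mean of $b_t$ independent stochastic gradients. Starting from $M_{-1}=0$, Muon computes
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{B_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\,C_t|C_t|^{-1}.$$
Here $C_t=M_t$ without Nesterov, and $C_t=\beta M_t+(1-\beta)\nabla f_{B_t}(W_t)$ with it. Every $C_t$ used in our analysis has full column rank. **Except in Proposition 3.1, we take $\beta=0$.**

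Put $G_t:=AY_t$ and $E_t:=\nabla\varphi(X_t)$. Denote the two blocks of $\nabla f_{B_t}(W_t)$ by $G_t+N_t$ and $\hat E_t$. Then
$$X_{t+1}=X_t-\hat E_tP_t,\qquad P_t:=\eta_t\,|\nabla f_{B_t}(W_t)|^{-1}.\tag{2}$$
Thus $P_t$ is a matrix step size on the floor. For comparison, gradient descent with a constant step size is unstable unless that step size is $O(1/L)$.

**Assumption 2.2.** Write $\rho_t:=1-\eta_{t+1}/\eta_t$ and $b_t=\lfloor\sigma^2/\nu_t^2\rfloor$, where $0<\nu_t\le\sigma$. There are $\rho\in(0,1/2]$, $h\ge1$, and $t_0\in[0,K/\rho]$ such that, for $0\le t\le T$,
$$0\le\rho_t\le\rho,\qquad \rho_t\ge\rho/K\ \text{ if }t\ge t_0,$$
$$(1-\rho)\nu_t\le\nu_{t+1}\le\nu_t,\qquad \frac hK\le\frac{L\eta_t\sqrt\rho}{\nu_t}\le Kh.$$

Here $\rho$ is the relative decay per step and $\nu_t$ is the noise level. The number $h$ will be the acceleration factor.

## 3 Convergence Analysis of Muon with a Decaying Learning Rate

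### 3.1 Main result

Let $\tau$ be the first time at which $\|E_t\|>\nu_t$, capped at $T$. The corollaries will verify that $\tau$ reaches its cap. Define
$$\Sigma_t:=E_t^\top E_t+V(W_t)/b_t.$$

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold and $\beta=0$. Let $\delta\in(0,1/2)$, $\Lambda\ge\log\frac{T}{\delta\rho}$, and
$$\omega:=\Lambda^2/h+\Lambda^3h\rho.$$
There are $c,C>0$ with the following property. Assume
$$\omega\le c,\qquad \ell h\le L,\qquad s(AY_0)\ge\frac{\nu_0}{K\sqrt\rho},\qquad\|Y_0\|\le c\,\eta_0,$$
and set $t_1:=t_0+C(\|Y_0\|/\eta_0+\sqrt\omega)/\rho$. Then, with probability at least $1-\delta$:

(i) For all $t<\tau$, we have $\|Y_t\|\le C\eta_t$ and $P_t\preceq C(h/L)I$. For odd $t<\tau$, we have $P_t\preceq(C/L)I$.

(ii) For even $t\in[t_1,\tau)$, we have $P_t\succeq c(h/L)I$.

(iii) Suppose also that $V$ and $\nu_t$ are constant and $|\rho_{t+1}-\rho_t|\le K\rho^2$. Then, for even $t\in[t_1,\tau)$,
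$$\Big\|P_t-\sqrt{\eta_t^2-\eta_{t+1}^2}\;\Sigma_t^{-1/2}\Big\|\le C\,\frac hL\left(\sqrt\omega+\frac{\ell\sqrt\Lambda}{L\rho}\right)^{1/2}.$$

Up to logarithms, $h$ can lie anywhere between $1$ and $1/\rho$. In (iii), the mean direction on the floor is approximately $E_t(E_t^\top E_t+V/b_t)^{-1/2}$, which is the orthogonalized floor gradient softened by noise.

The square root has a geometric explanation. An odd step, of length $\eta_{t+1}$, points almost straight across the valley. To keep the oscillation in balance, the preceding step must have the same transverse component. That step has length $\eta_t$, so $\sqrt{\eta_t^2-\eta_{t+1}^2}$ remains for the floor. The proof shows that this balance is attracting, even though $A$ and $\Sigma_t$ need not commute.

### 3.2 Concrete convergence rates

Write $\eta_t=\eta\,\psi(t/T)$. The constant, cosine, and polynomial profiles are
$$\psi\equiv1,\qquad\psi(v)=\tfrac12(1+\cos\pi v),\qquad\psi(v)=(1-v)^q\quad(q>0).$$
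Constants may now depend on $\psi$. The three corollaries assume Assumption 2.1, $\beta=0$, and $\delta\in(0,1/2)$, and use $s_0:=s(AY_0)$. They are proved in Appendix A.

**Corollary 3.1 (nonconvex floor).** Let $\varphi$ be bounded below. Let $\Gamma$ be the supremum of $\|\nabla\varphi\|$ on $\{\varphi\le f^\star+2\Delta\}$, so that $\Gamma\le2\sqrt{\ell\Delta}$. Put $\Lambda=2\log(T/\delta)$ and assume $\min\{T,L/\ell\}\ge C\Lambda^6$. Use a constant batch size $b$ such that $\nu:=\sigma/\sqrt b$ satisfies
$$\Gamma\le\nu\le s_0/\sqrt T.$$
Use cosine or polynomial decay with
$$\eta=c\min\left\{\frac{\nu T^{3/2}}{L\Lambda^3},\ \frac1\Lambda\sqrt{\frac\Delta\ell}\right\}.$$
Then, with probability at least $1-\delta$,
$$\min_{t<T}\|\nabla\varphi(X_t)\|^2\le C\left(\Lambda^3\,\frac{L\Delta}{T^2}+\Lambda\,\nu\sqrt{\frac{\ell\Delta}T}\right).$$

The left side is the squared gradient of $f$ at the projection of $W_t$ onto the floor $\{Y=0\}$.

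As an example, let $s_0^2\asymp L\Delta$ and $\nu^2\asymp\ell\Delta$, which is admissible for $T\lesssim L/\ell$ if $\sigma^2\ge4\ell\Delta$. The bound falls below the trivial value $2\ell\Delta$ after $\tilde O(\sqrt{L/\ell})$ steps, whereas $L\Delta/T$ needs order $L/\ell$ steps. Up to logarithms, the $T^{-2}$ term dominates until $T\approx(L/\ell)^{2/3}$.

**Corollary 3.2 (accelerated linear rate).** Suppose $\|\nabla\varphi\|^2\ge2\mu(\varphi-f^\star)$ with $0<\mu\le\ell$. Put $\Lambda=\log\frac{TL}{\mu\delta}$, and assume
$$L/\mu\ge\max\{(\ell/\mu)^4,\ C\Lambda^8\},\qquad 0<L\Delta\le Ks_0^2.$$
For suitable constants $c$ and $C_1$, choose
$$\rho=\frac{c}{\Lambda^2}\sqrt{\frac\mu L},\qquad\eta_t=\frac{C_1\rho s_0}\mu(1-\rho)^t,\qquad b_t=\left\lfloor\frac{\sigma^2}{\rho s_0^2}(1-\rho)^{-2t}\right\rfloor,$$
and assume $b_0\ge1$. Then, with probability at least $1-\delta$,
$$f(W_t)-f^\star\le\frac L\mu\,\Delta\,(1-\rho)^{2t}\qquad\text{for all }t<T.$$

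The condition $L\Delta\le Ks_0^2$ says that each sharp direction carries a fixed fraction of the initial gap.

**Corollary 3.3 (comparison of schedules).** Use a constant batch size $b$ and put $\nu=\sigma/\sqrt b$. Let $\varphi(X)=\nu E^\circ\bullet X$ and $V=\sigma^2V^\circ$, where $E^\circ,V^\circ$ are fixed and $\|E^\circ\|\le1$. Put $h=L\eta/(\nu\sqrt T)$. Let $T\to\infty$ with
$$\log^2T\ll h\ll\frac T{\log^3T},\qquad h^{1/3}\log T\ll\frac{s_0}{\nu\sqrt T},\qquad\|Y_0\|\ll\eta,$$
where $\ll$ means that the ratio tends to zero. Then, for each of the three profiles and each $\alpha\in(0,1)$,
$$\frac{X_{\lfloor\alpha T\rfloor}-X_0}{\eta\sqrt T}\longrightarrow-\frac{I_\psi(\alpha)}2\,E^\circ\big(E^{\circ\top}E^\circ+V^\circ\big)^{-1/2}$$
in probability, where
$$I_\psi(\alpha):=\int_0^\alpha\sqrt{-(\psi^2)'(v)}\,dv.$$
For the constant profile, the left side is $O(\nu\sqrt T/s_0)$ with probability tending to one.

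The limits of $I_\psi(\alpha)$ as $\alpha\uparrow1$ are:

| Constant | Cosine | Linear | Power $q$ | Square root |
|---|---|---|---|---|
| $0$ | $\sqrt\pi/2\approx0.886$ | $2\sqrt2/3\approx0.943$ | $\sqrt{2q}/(q+\frac12)$ | $1$ |

By Cauchy–Schwarz, no nonincreasing profile with $\psi(0)=1$ and $\psi\ge0$ has $I_\psi(1)>1$. The advantage $s_0/(\nu\sqrt T)$ over the constant profile can be as large as $T$ up to logarithms.

This comparison fixes $\eta$ and $W_0$. A constant learning rate can also take long steps when $Y_0/\eta$ is very small, but its oscillation does not shrink.

The next result shows that the law is not confined to $\beta=0$. It is proved in Appendix B.

**Proposition 3.1 (momentum, one column).** Let $n=1$ and $f=\frac L2Y^2+E\bullet X$ with $\|E\|=\nu$, and use exact gradients. Fix $\beta\in[0,1)$. Set $\gamma=\beta$ without Nesterov and $\gamma=\beta^2$ with it, and put $w=\frac12-\frac\gamma{1+\beta}>0$. Let $Y_0=\eta(\frac12+u)$ for a fixed $u\in(0,w)$. Suppose $h=L\eta/(\nu\sqrt T)$ satisfies $1\ll h\ll T$. Then, for each of the three profiles and each $\alpha\in(0,1)$,
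$$\frac{\|X_{\lfloor\alpha T\rfloor}-X_0\|}{\eta\sqrt T}\longrightarrow\sqrt{\frac w2}\int_0^\alpha\mathbf 1\{w\psi(v)<u\}\sqrt{-(\psi^2)'(v)}\,dv.$$

### 3.3 Proof of Theorem 3.1

Let $\bar A:=A/L$. On symmetric matrices, let $\mathcal A$ be the inverse of the map $F\mapsto\frac12(\bar A^{-1}F+F\bar A^{-1})$. Explicitly,
$$\mathcal A(\Theta)=2\int_0^\infty e^{-v\bar A^{-1}}\,\Theta\,e^{-v\bar A^{-1}}\,dv.$$
This map preserves positive semidefiniteness and sends $I$ to $\bar A$. It is self-adjoint. Its eigenvalues are harmonic means of eigenvalues of $\bar A$, so they lie in $[1/K,1]$.

We begin with a deterministic expansion of two steps.

**Lemma 3.1.** Write $G_t=ZR$ with $Z\succ0$ and $R$ orthogonal, and put $s=s(G_t)$. Let $x$ bound the norms of $N_t,N_{t+1},\hat E_t,\hat E_{t+1}$. Suppose $x\le cs$, $\|G_t\|\le cL\eta_t$, and $\rho_t\in[0,1/2]$. Then $s(G_{t+1})\ge cL\eta_t$, and
$$G_{t+2}-G_t=L\eta_t\,\mathcal A\big(\tfrac12G_t^{-\top}\hat E_t^\top\hat E_tG_t^{-1}-\rho_tI\big)R+\mathcal B_t(N_t-N_{t+1})+\mathrm{Err}.$$
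Here $\mathcal B_t$ is a linear map of norm at most $C$, determined by $G_t$ and the learning rates, and
$$\|\mathrm{Err}\|\le CL\eta_t\Big(\rho_t+\frac{x^2}{s^2}\Big)\Big(\rho_t+\frac xs+\frac{\|G_t\|}{L\eta_t}\Big).$$

*Proof.* Write $\eta=\eta_t$ and $\eta'=\eta_{t+1}$. Let $B:=G_t+N_t=\hat Z\hat R$ be the polar decomposition with the positive factor on the left. By (1), $\|\hat Z-Z\|\le Cx$. Hence
$$\hat R-R=\hat Z^{-1}\big(N_t-(\hat Z-Z)R\big)=O(x/s).$$

*First step.* The top block of the Muon direction is $Q=BS^{-1}$, where $S=(B^\top B+\hat E_t^\top\hat E_t)^{1/2}$. The matrix $D=S-|B|$ solves $SD+D|B|=\hat E_t^\top\hat E_t$, so $\|D\|\le Cx^2/s$. Therefore
$$Q=\hat R(I-DS^{-1})=(I+H)\hat R,\qquad\|H\|\le Cx^2/s^2.\tag{3}$$
Moreover, $QQ^\top=(I+B^{-\top}\hat E_t^\top\hat E_tB^{-1})^{-1}$. This gives
$$H+H^\top=-G_t^{-\top}\hat E_t^\top\hat E_tG_t^{-1}+O(x^3/s^3).\tag{4}$$
Since $G_{t+1}=G_t-\eta AQ$, (3) yields $s(G_{t+1})\ge cL\eta$.

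*Second step.* We have $G_{t+1}+N_{t+1}=-(J+\Xi)\hat R$, where
$$J:=\eta A-\hat Z\succeq cL\eta I,\qquad\Xi:=\eta AH+(N_t-N_{t+1})\hat R^\top.$$
Let $\Omega_J(\Xi)$ be the skew-symmetric solution of $J\Omega+\Omega J=\Xi-\Xi^\top$. Since $J/(L\eta)$ lies in a fixed compact set of positive definite matrices, the orthogonal polar factor of $J+\Xi$ is
$$I+\Omega_J(\Xi)+O\big(\|\Xi\|^2/(L\eta)^2\big).$$
By the argument for (3), including $\hat E_{t+1}$ changes the top block of the direction by $O(x^2/(L\eta)^2)$. Adding the two steps gives
$$G_{t+2}-G_t=A\big[-\eta\rho_tI-\eta H+\eta'\Omega_J(\Xi)\big]\hat R+O\Big(L\eta\frac{x^4}{s^4}+\frac{x^2}{L\eta}\Big).\tag{5}$$

The noise part of $\Xi$ contributes $\mathcal B_t(N_t-N_{t+1})+O(x^2/s)$ to (5), where
$$\mathcal B_t(N):=\eta'A\,\Omega_{\eta A-Z}(NR^\top)R.$$
For the other part,
$$\Omega_J(\eta AH)=\Omega_A(AH)+O\big(\|H\|\,\|G_t\|/(L\eta)\big).$$
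Put $F:=A(\Omega_A(AH)-H)$. The equation defining $\Omega_A$ shows that $F$ is symmetric. Consequently $A^{-1}F+FA^{-1}=-(H+H^\top)$, that is,
$$F=-\tfrac L2\,\mathcal A(H+H^\top).$$
Insert this identity, (4), and $A=L\mathcal A(I)$ into (5). Then replace $\hat R$ by $R$, and replace $\eta'$ by $\eta$ in the $H$-term. All resulting errors obey the stated bound, because $x^2/(L\eta)\le x^2/s\le\|G_t\|x^2/s^2$. ∎

The leading increment is a symmetric matrix times $R$. It changes $Z$ and leaves $R$ fixed, which makes the following Lyapunov arguments possible.

**Proof of Theorem 3.1.**

*Step 1: truncation.* Hoeffding's inequality in Hilbert space (Pinelis, 1994) bounds the probability that the mini-batch error exceeds $v$ in norm by
$$2\exp\big(-b_tv^2/(2K^2\sigma^2)\big)\le2\exp\big(-v^2/(4K^2\nu_t^2)\big).$$
Draw each mini-batch conditionally on its error being at most $C\nu_t\sqrt\Lambda$. For large $C$, this process can be coupled to agree with the original one with probability at least $1-\delta/4$. We work with it from now on.

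Given the past, its error has mean $O(\rho\nu_t)$ and $k$-th moment $O(\nu_t^k)$ for $k\le4$. For $t<\tau$, with $\mathbb E_t$ denoting expectation given the past,
$$\mathbb E_t[\hat E_t^\top\hat E_t]=\Sigma_t+O(\rho\nu_t^2).$$

*Step 2: the rescaled recursion.* Define
$$z_t=\frac{\nu_t}{\sqrt\rho},\quad g_t=\frac{G_t}{z_t},\quad r_t=\frac{\rho_t}\rho,\quad\bar\Sigma_t=\frac{\Sigma_t}{\nu_t^2},\quad\kappa_t=\frac{L\eta_t\rho}{z_t},\quad\kappa=h\rho.$$
Then $\kappa/K\le\kappa_t\le K\kappa$, and $I\preceq\bar\Sigma_t\preceq CI$ for $t<\tau$. The definition of $\omega$ gives $\sqrt{\Lambda\rho}\le\omega$ and $\omega h\ge1$.

Set $u_0=3n^2K^2$, and let $\varepsilon_0$ be a small constant. Let $\tau'$ be the first even time at which
$$t\ge\tau,\quad\text{or}\quad\|g_t^{-1}\|^2>u_0+1,\quad\text{or}\quad\|g_t\|>\varepsilon_0h.$$
The constants below do not depend on $\varepsilon_0$. We choose $\varepsilon_0$ first, and the constant $c$ of the theorem afterwards.

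Consider an even $t<\tau'$. By (1) and (2), $\|X_{t+1}-X_t\|\le C(h/L)\|\hat E_t\|$. Since $\ell h\le L$, we get $\|E_{t+1}\|\le\nu_t+C\|\hat E_t\|$. Thus Lemma 3.1 applies with
$$s\ge cz_t,\qquad x\le C\nu_t\sqrt\Lambda,\qquad\mathbb E_t[x^k]\le C\nu_t^k\quad(k\le4).$$
Passing from $z_t$ to $z_{t+2}$ changes $g$ by $O(\rho\|g_t\|)=O(\kappa\|g_t\|/h)$. Write $g_t=Z_tR_t$ in polar form. We obtain
$$\mathbb E_t[g_{t+2}-g_t]=\kappa_tF_tR_t+O\big(\kappa(\sqrt\rho+\|g_t\|/h)\big),$$
where
$$F_t:=\mathcal A\big(\tfrac12g_t^{-\top}\bar\Sigma_tg_t^{-1}-r_tI\big).$$
We also obtain
$$\|g_{t+2}-g_t\|\le d:=C(\kappa\Lambda+\sqrt{\Lambda\rho}),\qquad d^2\le C\kappa\omega/\Lambda.$$

Let $U$ have first and second derivatives bounded by $C$ within distance $d$ of these iterates. Apply Taylor's formula, the Azuma–Hoeffding inequality, and a union bound. With probability at least $1-\delta/8$, for all even $i\le k\le\tau'$,
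$$U(g_k)-U(g_i)\le C\sqrt\omega+\sum_{\substack{i\le t<k\\t\text{ even}}}\kappa_t\Big\{DU(g_t)[F_tR_t]+C\sqrt\omega+C\frac{\|g_t\|}h\Big\}.\tag{6}$$
Indeed, the martingale part is at most $Cd\sqrt{\Lambda(k-i)}\le C\sqrt\omega\,(1+\kappa(k-i))$.

We use (6) three times in the following way. Suppose the braces are negative whenever $U$ exceeds some level. Start the sum just after the last visit below that level. It follows that, once below the level, $U$ never exceeds it by more than $C\sqrt\omega$.

*Step 3: the sharp block stays nonsingular.* Take $U_1(g)=\|g^{-1}\|^2$. Since $g_t+vF_tR_t=(Z_t+vF_t)R_t$,
$$DU_1(g_t)[F_tR_t]=-2Z_t^{-3}\bullet F_t.$$
Let $e$ be a unit eigenvector for the smallest eigenvalue $s$ of $Z_t$. Then
$$g_t^{-\top}\bar\Sigma_tg_t^{-1}\succeq Z_t^{-2}\succeq s^{-2}ee^\top,\qquad Z_t^{-3}\succeq s^{-3}ee^\top.$$
The properties of $\mathcal A$ give
$$DU_1(g_t)[F_tR_t]\le-s^{-5}/K+2ns^{-3}.$$
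This is at most $-1$ when $U_1\ge u_0$, because then $s^{-2}\ge3nK$. Initially $U_1\le nK^2$. By (6), $U_1(g_k)\le u_0+1$ for all even $k\le\tau'$.

*Step 4: decay makes the sharp block small.* Take $U_2(g)=\|\bar A^{-1/2}g\|$, so that $\|g\|\le U_2\le\sqrt K\|g\|$. The definition of $\mathcal A$ and Step 3 give
$$DU_2(g_t)[F_tR_t]=\frac{\frac12\operatorname{tr}(Z_t^{-1}R_t\bar\Sigma_tR_t^\top)-r_t\operatorname{tr}Z_t}{U_2(g_t)}\le\frac C{U_2(g_t)}-\frac{r_t}{\sqrt K}.$$

Whenever $U_2\ge\sqrt\omega\,h$, the braces in (6) are at most $CU_2/h$. Since $\kappa/h=\rho$ and $\rho t_0\le K$, Gronwall's inequality gives
$$U_2(g_k)\le C(\|g_0\|+\sqrt\omega\,h)\le Ch(\|Y_0\|/\eta_0+\sqrt\omega)\qquad(k\le t_0+2).$$
After $t_0$ we have $r_t\ge1/K$. For small $\varepsilon_0$, the braces are then at most $-c$ whenever $U_2\ge C$. Hence, for $k\ge t_0$,
$$U_2(g_k)\le\max\big\{C,\ Ch(\|Y_0\|/\eta_0+\sqrt\omega)-c\kappa(k-t_0)\big\}.$$
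Both bounds are below $\varepsilon_0h$ under the hypotheses of the theorem. Together with Step 3, this shows $\tau'\ge\tau$. It also shows $\|g_t\|\le C$ for even $t\in[t_1,\tau)$.

Define
$$\bar P_t:=\eta_t|G_t|^{-1},$$
which is determined by the past. At even times $\bar P_t=(\eta_t/z_t)|g_t|^{-1}$, and $\eta_t/z_t$ is within a factor $K$ of $h/L$. At odd times $s(G_t)\ge cL\eta_t$ by Lemma 3.1. Thus the step-size bounds in (i) and (ii) hold for $\bar P_t$.

By (1), $|\nabla f_{B_t}(W_t)|$ differs from $|G_t|$ by at most $C\nu_t\sqrt\Lambda\le C\omega z_t$. The bounds therefore hold for $P_t$ as well, and
$$\|P_t-\bar P_t\|\le C(h/L)\sqrt{\Lambda\rho}.\tag{7}$$
The bound $\|Y_t\|\le C\eta_t$ follows at even times from $\|g_t\|\le\varepsilon_0h$. It follows at odd times because each step has norm $\sqrt n\,\eta_t$.

*Step 5: the effective learning rate.* Assume the hypotheses of (iii). Start at the time $t_1$ of Step 4, and stop also if $\|g_t\|$ exceeds the bound proved there. Put $S_t=(\bar\Sigma_t/(2r_t))^{1/2}$, so that $cI\preceq S_t\preceq CI$. Define
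$$U_3(g;S)=\big\|\bar A^{-1/2}(g-g|g|^{-1}S)\big\|^2.$$
With $Z_*=R_tS_tR_t^\top$, differentiation at fixed $S_t$ gives
$$DU_3[F_tR_t]=-2r_t\,(Z_t-Z_*)\bullet\nabla\Psi(Z_t),\qquad\Psi(Z):=\operatorname{tr}Z+\operatorname{tr}(Z^{-1}Z_*^2).$$
The gradient of $\Psi$ vanishes at $Z_*$. Its second derivative in a symmetric direction $H$ is $2\|Z^{-1/2}HZ^{-1}Z_*\|^2$. Hence $\Psi$ is uniformly strongly convex on $\{cI\preceq Z\preceq CI\}$, and
$$DU_3[F_tR_t]\le-cU_3.$$

Put $\varepsilon^2=\sqrt\omega+\ell\sqrt\Lambda/(L\rho)$. By (2), part (i), and the smoothness of $\varphi$,
$$\|S_{t+2}-S_t\|\le C(\rho+\ell h\sqrt\Lambda/L)\le C\kappa\varepsilon^2.$$
Therefore (6) holds for $U_3(g_t;S_t)$ with braces at most $-cU_3+C\varepsilon^2$. Since $U_3$ starts below $C$, it stays below $C\varepsilon^2$ after at most $C/(\kappa\sqrt\omega)\le C\sqrt\omega/\rho$ further steps. We absorb these steps into $t_1$.

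It follows that $\||g_t|-S_t\|\le C\varepsilon$, and so
$$\bar P_t=\eta_t\sqrt{2\rho_t}\,\Sigma_t^{-1/2}+O(\varepsilon h/L).$$
Part (iii) now follows from (7) and $\eta_t^2-\eta_{t+1}^2=\eta_t^2(2\rho_t-\rho_t^2)$. The total failure probability is at most $5\delta/8$. ∎

## 4 Conclusion

In the valleys studied here, the progress of momentum-free Muon is governed by the rate at which $\eta_t^2$ decreases, rather than by $\sum_t\eta_t$. This yields accelerated rates and separates schedules that the usual descent analysis treats alike.

The matrix results require exactly $n$ sharp directions of comparable curvature, a loss that splits into a wall and a floor, bounded noise that dominates the floor gradient, and the stated initialization. With momentum, we have proved the law only for one column and a linear floor. The matrix case with momentum remains open.

## A Proofs of the Corollaries

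Write $p=h/L$ and $D_t=E_t\bullet E_t\bar P_t\ge0$.

**Lemma A.1.** The event in Theorem 3.1 can be chosen so that, for all $i\le k\le\tau$,
$$\varphi(X_k)-\varphi(X_i)\le-\frac14\sum_{t=i}^{k-1}D_t+C\Lambda^2p\,\nu_i^2\big(1+(k-i)(\rho+\ell p)\big).\tag{8}$$
Moreover, $D_t\ge cp\|E_t\|^2$ for even $t\in[t_1,\tau)$.

*Proof.* The last statement was proved in Step 4. For (8), use the truncated process, stopped if $\bar P_t\preceq CpI$ fails. Smoothness gives
$$\varphi(X_{t+1})-\varphi(X_t)\le-E_t\bullet\hat E_tP_t+C\ell p^2\Lambda\nu_t^2.$$
With $S=|\nabla f_{B_t}(W_t)|$, we have $P_t-\bar P_t=\bar P_t(|G_t|-S)S^{-1}$. This matrix is symmetric, so (1) yields
$$|E_t\bullet\hat E_t(P_t-\bar P_t)|\le C\|E_t\bar P_t\|\,\Lambda\nu_t\sqrt\rho.$$
The contribution of the truncation bias obeys the same bound. Since $\|E_t\bar P_t\|^2\le CpD_t$, Young's inequality gives
$$\varphi(X_{t+1})-\varphi(X_t)\le-\tfrac12D_t+\zeta_t+C\Lambda^2p\nu_t^2(\rho+\ell p).$$
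Here $\zeta_t$ is a martingale difference with $\zeta_t^2\le Cp\Lambda\nu_t^2D_t$.

Fix $i$ and take $\lambda=c/(p\Lambda\nu_i^2)$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_{t=i}^{k-1}(\zeta_t-D_t/4)\Big)$$
is a supermartingale in $k$. Markov's inequality and a union bound over $i,k$ bound all these sums by $C\Lambda/\lambda$, with failure probability at most $\delta/4$. This proves (8). ∎

**Proof of Corollary 3.1.** Since $\|E_0\|\le\nu$, the claim is immediate unless
$$\nu^2>\max\{\Lambda^3L\Delta/T^2,\ \ell\Delta/T\}.$$
Assume this inequality. Apply Theorem 3.1 with horizon $\lfloor T/2\rfloor$, $\rho\asymp1/T$, $t_0=T/8$, and $p=\eta/(\nu\sqrt T)$. Assumption 2.2 holds after enlarging $K$ in terms of $\psi$.

We have $\nu^2T\le s_0^2\le2L\Delta$ and $\|Y_0\|^2\le2K\Delta/L$. With $c$ denoting the constant in the choice of $\eta$, these give
$$c\min\Big\{\frac T{\Lambda^3},\frac{\sqrt{L/(2\ell)}}\Lambda\Big\}\le h\le\frac{cT}{\Lambda^3},\qquad\ell p\le1,$$
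$$\frac{\|Y_0\|}\eta\le\frac{\sqrt{2K}}c\max\Big\{\sqrt{\frac{\Lambda^3}T},\ \Lambda\sqrt{\frac\ell L}\Big\}.$$
Choose $c$ small and then the constant $C$ of the corollary large. The hypotheses of the theorem hold, and $t_1\le T/4$.

The last term of (8) is at most
$$C\Lambda^2(p\nu^2+\ell p^2\nu^2T)\le\Delta.$$
Hence $\varphi(X_k)\le f^\star+2\Delta$ for all $k\le\tau$. Thus $\|E_k\|\le\nu$, and $\tau$ reaches its cap.

Now (8) gives $\sum_tD_t\le8\Delta$. Averaging over the even times in $[T/4,T/2)$ gives $\min_t\|E_t\|^2\le C\Delta/(pT)$, which is the stated bound. ∎

**Proof of Corollary 3.2.** Take $\nu_t=\sqrt\rho\,s_0(1-\rho)^t$, $t_0=0$, and $p=C_1\rho/\mu$. We choose $C_1$ large, then $c$ small, and finally $C$ large. We have
$$h=\frac{C_1c}{\Lambda^2}\sqrt{\frac L\mu},\qquad\frac{\|Y_0\|}{\eta_0}\le\frac{\sqrt2K}h,$$
$$\Lambda^3h\rho\le C_1c^2,\qquad\Lambda^2\ell p\le C_1c,\qquad\frac{\Lambda^2\ell^2p^2}\rho\le C_1^2c.$$
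Theorem 3.1 therefore applies, with $t_1\le J/2$ for $J:=\lfloor1/\rho\rfloor$.

Put $e_t=\varphi(X_t)-f^\star$ and $a_t=\nu_t^2/(100\ell)$. On any interval of length at most $J$ starting at $i$, the last term of (8) is at most $a_i/32$. Also $a_{i+J}\ge a_i/16$.

We prove $e_i\le a_i$ at multiples of $J$ by induction. For $i=0$, this follows from $e_0\le Ks_0^2/L$ and
$$\ell/L\le(\mu/L)^{3/4}\le\rho/(100K).$$

Suppose $e_i\le a_i$. By (8), $e_k\le2a_i$ for $i\le k\le\min\{i+J,\tau\}$. Thus $\|E_k\|^2\le2\ell e_k\le\nu_k^2$, and stopping cannot occur in this block before time $T$.

If the block ends by time $T$, (8) also gives $\sum_tD_t\le8a_i$ over the block. At even times in its second half, $D_t$ is at least a constant multiple of $p\mu e_t=C_1\rho e_t$. For large $C_1$, one of these times has $e_t\le a_i/32$. Applying (8) from that time gives $e_{i+J}\le a_i/16\le a_{i+J}$.

Hence $\tau=T$. Theorem 3.1(i) and $s_0^2\le2L\Delta$ now give
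$$f(W_t)-f^\star\le O(L\eta_t^2)+\frac{\nu_t^2}\ell\le O\Big(h^2+\frac{\rho L}\mu\Big)\Delta(1-\rho)^{2t}.$$
For small $c$, the prefactor is at most $L/\mu$. ∎

**Proof of Corollary 3.3.** Use $\delta=1/T$, $\rho\asymp1/T$, and $\Lambda\asymp\log T$. Then $\omega\to0$ and $p\nu T=\eta\sqrt T$. The floor gradient is constant with norm at most $\nu$, so $\tau$ reaches its cap.

First consider a decaying profile. Apply Theorem 3.1(i) with horizon $\lfloor\alpha T\rfloor$ and $t_0=\alpha T/2$. Sum (2) and replace $P_t$ by $\bar P_t$ using (7). The centered noise is a martingale of size $O(p\nu\sqrt T)$ in mean square. Thus, in probability,
$$X_{\lfloor\alpha T\rfloor}-X_0=-\nu E^\circ\sum_{t<\lfloor\alpha T\rfloor}\bar P_t+o(\eta\sqrt T).$$
Odd times contribute $O(\eta\sqrt T/h)$. For any $v>0$, times before $2vT$ contribute at most $Cv\,\eta\sqrt T$, with $C$ independent of $v$.

Apply the theorem again with $t_0=vT$ and a correspondingly larger $K$. For large $T$ we have $t_1\le2vT$. Part (iii), with $\ell=0$, turns the remaining sum into a Riemann sum over even times. Letting $v\downarrow0$ proves the limit.

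For the constant profile, apply Lemma 3.1 with $\rho_t=0$ until $\|G_t-G_0\|>s_0/2$ at an even time. By Azuma–Hoeffding, the total change up to that time is, with probability tending to one, at most
$$C\Lambda\nu\sqrt T+C\Lambda L\eta\,\nu^2T/s_0^2=o(s_0).$$
So this exit does not occur, and $\bar P_t\preceq C(\eta/s_0)I$ throughout. Summing (2) as above bounds the displacement by $O(\eta\nu T/s_0)$. ∎

## B Proof of Proposition 3.1

Rescale so that $L=\eta=1$ and $\nu=1/(h\sqrt T)$. Constants here may depend on $\beta,u,\psi,\alpha$.

Let $c_t$ be the top entry of $C_t$. The bottom block is $(1-\gamma\beta^t)E$. Thus $X$ moves in the fixed direction $-E$ by the amount $\eta_t\theta_t$, where
$$\theta_t=\frac{(1-\gamma\beta^t)\nu}{\sqrt{c_t^2+(1-\gamma\beta^t)^2\nu^2}}.$$
Define the offset $o_t=Y_t-(-1)^t\eta_t/2$, so that $o_0=u$.

Fix a small constant $a>0$, and argue up to the first failure of
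$$(-1)^tc_t\ge a/h,\qquad o_t\ge0.\tag{9}$$
Before that time, $\theta_t^2=O(1/T)$ and
$$o_{t+1}-o_t=(-1)^t\Big[\eta_t\big(1-\sqrt{1-\theta_t^2}\big)-\tfrac12(\eta_t-\eta_{t+1})\Big]=O(1/T).\tag{10}$$
Insert this into
$$c_t=(1-\gamma)Y_t+\gamma(1-\beta)\sum_{j=1}^t\beta^{j-1}Y_{t-j}.$$
With $w_0=\frac{1-\beta}{2(1+\beta)}\le w$, we obtain
$$c_t=(-1)^tw\eta_t+(1-\gamma\beta^t)o_t+\gamma\beta^tw_0\eta_t+O(1/T).\tag{11}$$

For $t\le\sqrt T$, we have $o_t=u+o(1)$. By (11), both conditions in (9) hold with a constant margin.

For later $t$, the terms containing $\beta^t$ are negligible. At even times, $c_t$ is bounded below by a positive constant, so $\theta_t=O(\nu)$. At odd times, put $g_t=h(w\eta_t-o_t)$. Then $-hc_t=g_t+o(1)$ and
$$\theta_t=\frac{1+o(1)}{g_t\sqrt T}.$$
Adding two instances of (10) gives, uniformly for $v=t/T\le\alpha$,
$$g_{t+2}-g_t=\frac hT\left[2w\psi'(v)+\frac{\psi(v)}{2g_t^2}+o(1)\right].\tag{12}$$

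The increments in (12) tend to zero. For small $a$, they are positive whenever $g_t\le3a$. Hence $g_t\ge2a$.

While $g_t\ge\sqrt h$, summing (12) gives $g_t/h=w\psi(v)-u+o(1)$. Therefore $g_t\to\infty$ at every $v$ with $w\psi(v)>u$.

From the time at which $w\psi=u$ onward, $\psi'$ is negative and bounded away from zero. The leading expression in (12) is then strictly decreasing in $g_t$, with the unique zero
$$g_*(v)=\sqrt{\frac{\psi(v)}{-4w\psi'(v)}}.$$
This zero moves by $O(1/T)=o(h/T)$ per step. Outside any fixed neighborhood of it, $g_t$ moves toward it at a speed of order $h/T$. Since $g_t=o(h)$ at the start of this phase, it enters that neighborhood in $o(T)$ steps and remains there up to $o(1)$.

It follows that $o_t=\min\{u,w\psi(v)\}+o(1)>0$, so (9) never fails. At odd times,
$$\sqrt T\,\eta_t\theta_t\longrightarrow\mathbf 1\{w\psi(v)<u\}\sqrt{-2w(\psi^2)'(v)}$$
for almost every $v$, and the left side is uniformly bounded. At even times the limit is zero. Summing over $t$ and applying dominated convergence proves the proposition. ∎
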